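\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\td}{\overset{d}\to}
\newcommand{\ed}{\overset{d}=}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large A Sharp Independence Threshold for Spectral Radii\\[3pt] of Products of Spherical Matrices}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Chang, Li and Qi (2018) found the limiting distributions, as $n\to\infty$, of the spectral radius of a product of $m$ independent $n\times n$ matrices from the complex spherical ensemble. We ask whether their results survive when the factors are only $k$-wise independent. For fixed $m\ge2$, their limit law can fail even if $k=m-1$. When $m=m_n\to\infty$, at any rate, there is a sharp threshold at $k^*=\log m/\log(4/\pi)$. Fix $\varepsilon\in(0,1)$. If $k\ge(1+\varepsilon)k^*$, the logarithmic spectral radius always has the same normal limit as in the independent case. If $k\le(1-\varepsilon)k^*$, we construct examples in which it deviates from its usual centering on a scale larger than $\sqrt m$ by a power of $m$, with any prescribed limiting distribution.

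\vspace{12pt}

\noindent{\bf Keywords:} spectral radius, spherical ensemble, product of random matrices, $k$-wise independence, sharp threshold
}

\section{Introduction}

Extreme eigenvalues have been a central topic in random matrix theory since the work of Tracy and Widom (1994). For a non-Hermitian matrix $Y$, the natural extreme statistic is the spectral radius $\rho(Y)$, the largest modulus of an eigenvalue. Rider (2003) found a Gumbel limit for the complex Ginibre ensemble. Jiang and Qi (2017) treated products of Ginibre matrices, truncated unitary matrices and the spherical ensemble.

A random matrix is called {\it spherical} if it is distributed as $\bA^{-1}\bB$, where $\bA$ and $\bB$ are independent $n\times n$ matrices of i.i.d.\ standard complex normal entries; see Krishnapur (2009). For spherical matrices $X_1,\dots,X_m$, put
\[
M_n=\rho(X_1X_2\cdots X_m).
\]
Chang, Li and Qi (2018) proved two limit theorems for independent factors. If $m$ is fixed, then
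\begin{equation}\label{fixed}
\frac{M_n}{n^{m/2}}\td M:=\max_{i\ge1}\prod_{j=1}^m\Gamma_{ij}^{-1/2},
\end{equation}
where the $\Gamma_{ij}$ are independent and $\Gamma_{ij}$ has the Gamma($i$) distribution. If $m=m_n\to\infty$, then
\begin{equation}\label{clt}
\frac{\log M_n-\mu_n}{\sigma_n}\td N(0,1),\qquad
\mu_n=\frac{m_n}2\sum_{i=1}^{n-1}\frac1i,\quad \sigma_n^2=\frac{m_n\pi^2}{24}.
\end{equation}

Later work has changed the distribution of the factors or refined the convergence. Ma and Qi (2024) studied products of Ginibre matrices and their inverses, and Ma and Meng (2026) obtained exact rates for Ginibre products. For $m=1$, Chafa\"i, Garc\'ia-Zelada and Xu (2025) extended \eqref{fixed} to entries with a bounded density and finite moments, under a four-moment matching condition. Vianna (2026) reduced the matching to two moments. In fixed dimension, Aoun (2021) proved a central limit theorem for the spectral radius of general i.i.d.\ products. The results on products in this list all assume mutually independent factors.

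In this paper we keep the spherical distribution and weaken the independence. The factors are {\it $k$-wise independent} if any $k$ of them are independent. For sums of identically distributed scalars, the effect of this weakening is well understood. The central limit theorem can fail for each fixed $k$; see Janson (1988), Pruss (1998), and Bradley and Pruss (2009). If all moments are finite, the method of moments shows that it holds whenever $k\to\infty$, however slowly. We know of no corresponding result for spectral radii. The quantity $\log M_n$ is not a sum of functions of single factors, and the determinantal structure behind \eqref{fixed} and \eqref{clt} is lost.

We show that \eqref{fixed} tolerates no loss of independence in this sense. For \eqref{clt}, the order of independence required is asymptotically
\[
k_n^*=\frac{\log m_n}{\log(4/\pi)}\approx 4.14\log m_n ,
\]
whatever the relation between $m_n$ and $n$.

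Our examples perturb the product measure by functions with vanishing marginals, which is a classical device. The work lies in finding a perturbation whose effect has the optimal exponential order. The positive result passes from short products to long ones. It is in the spirit of the avalanche principle of Goldstein and Schlag (2001) and Duarte and Klein (2015), and it uses ladder times as in Pliss (1972). To reach the exact constant, we show that a long failure of growth can be detected from $k$ of the factors, which need not be consecutive.

Section~\ref{main} states the three theorems, and Section~\ref{proofs} proves them.

\section{Main Results}\label{main}

All limits are taken as $n\to\infty$, and the joint distribution of the factors may depend on $n$. We start with the simpler case of fixed $m$.

\begin{theorem}\label{thm1}
Fix $m\ge2$. There exist $c>0$ and, for each $n$, $(m-1)$-wise independent spherical matrices $X_1,\dots,X_m$ such that
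\[
\liminf_{n\to\infty}\PP(M_n>tn^{m/2})\ge c\,t^{-2+2/m}\qquad\mbox{for all }t\ge1 .
\]
In particular, \eqref{fixed} fails for these matrices.
\end{theorem}

The next two theorems are the main results. Together they locate the threshold for \eqref{clt}.

\begin{theorem}\label{thm2}
Let $m_n\to\infty$, and let $k_n\le\theta k_n^*$ for a fixed $\theta\in(0,1)$. Fix $\beta\in(1/2,\,1-\theta/2)$ and any real random variable $W$. Then there exist $k_n$-wise independent spherical matrices $X_1,\dots,X_{m_n}$ such that
\[
\frac{\log M_n-\mu_n}{m_n^{\beta}}\td W .
\]
\end{theorem}

\begin{theorem}\label{thm3}
Let $m_n\to\infty$, and let $\theta k_n^*\le k_n\le m_n$ for a fixed $\theta>1$ and all large $n$. Then \eqref{clt} holds for every choice of $k_n$-wise independent spherical matrices $X_1,\dots,X_{m_n}$.
\end{theorem}

\noindent{\bf Remark 1.} Taking $W=1$ or $W=-1$ in Theorem~\ref{thm2} sends the left-hand side of \eqref{clt} to $+\infty$ or $-\infty$. If $W$ takes exactly two values, then by convergence of types no centering and scaling of $\log M_n$ gives a standard normal limit.

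\medskip

\noindent{\bf Remark 2.} The constant is visible in \eqref{fixed}. Since $\E(\Gamma_{11}/\Gamma_{21})^{1/2}=\Gamma(3/2)^2=\pi/4$, the ratio of the second term of the maximum to the first has mean $(\pi/4)^m$. The threshold is the solution $k$ of $m(\pi/4)^k=1$.

\medskip

\noindent{\bf Remark 3.} The theorems do not cover the critical case $k_n/k_n^*\to1$.

\section{Proofs}\label{proofs}

We fix notation and prove six lemmas before turning to the theorems. Assume $n\ge4$. Positive constants $C$ and $c$ may depend on fixed exponents, but not on $n$. Except in the proof of Theorem~\ref{thm1}, they do not depend on the number of factors. The symbols $\Gamma_i$ denote independent Gamma($i$) variables, and $\lambda_n=\frac12\sum_{i=1}^{n-1}1/i$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\|\cdot\|_1$ for the trace norm. The singular values of $Y$ are $s_1(Y)\ge s_2(Y)\ge\cdots$. Also $|Y|=(Y^*Y)^{1/2}$, and $\wedge^rY$ is the $r$th exterior power. The standard basis of $\mathbb C^n$ is $e_1,\dots,e_n$. Put
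\[
[v]=\frac v{\|v\|},\qquad d(u,v)=\frac{\|u\wedge v\|}{\|u\|\,\|v\|},\qquad
\Delta(Y)=\frac{\|\wedge^2Y\|_2}{\|Y\|_2^2}\le1 .
\]
Thus $d(u,v)$ is the sine of the angle between two complex lines. For unit vectors, we can multiply $v$ by a phase so that $\|u-v\|\le\sqrt2\,d(u,v)$.

A random matrix is {\it isotropic} if its distribution is unchanged by multiplication on either side by a fixed unitary matrix. Spherical matrices are isotropic. We often use the following observation, which goes back to Cohen and Newman (1984). If $Y_1,\dots,Y_r$ are independent, isotropic and invertible, then the factors in
\begin{equation}\label{cn}
\|Y_r\cdots Y_1e_1\|=\prod_{j=1}^r\big\|Y_j[Y_{j-1}\cdots Y_1e_1]\big\|
\end{equation}
are independent and distributed as the $\|Y_je_1\|$. This holds jointly with the singular values of the $Y_j$, as one sees by conditioning on $Y_1,\dots,Y_{j-1}$.

\begin{lemma}\label{haar}
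Let $r\in\{1,2\}$ and let $U$ be an $n\times n$ Haar unitary matrix. Let $S$ and $S'$ be fixed matrices of rank at least $r$ for which $SUS'$ is defined. Then
\[
\Theta=\binom nr\frac{\|\wedge^r(SUS')\|_2^2}{\|\wedge^rS\|_2^2\,\|\wedge^rS'\|_2^2}
\]
satisfies $\E\Theta=1$ and $\E\Theta^a\le C_a$ for every $a>-1$, where $C_a$ depends only on $a$.
\end{lemma}

\noindent{\it Proof.} By the singular value decomposition, $\Theta$ is a convex combination of variables distributed as $\binom nr|\det(U_{ij})_{i,j\le r}|^2$. For $r=1$ the squared determinant is Beta$(1,n-1)$. For $r=2$ it is a product of independent Beta$(2,n-2)$ and Beta$(1,n-2)$ variables. The assertions hold for these variables by the formula for Beta moments. They pass to $\Theta$ by convexity when $a\notin(0,1)$, and $\E\Theta^a\le1$ when $a\in(0,1)$. \eop

We call such a variable a {\it Haar ratio}. Isotropy lets us insert independent Haar matrices, so we apply the lemma conditionally on singular values. For example, $n\|Ye_1\|^2/\|Y\|_2^2$ is a Haar ratio when $Y$ is isotropic.

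\begin{lemma}\label{radius}
If $Y$ is isotropic and invertible, then $\E\big|\log\rho(Y)-\log\|Ye_1\|\big|\le C$.
\end{lemma}

\noindent{\it Proof.} By Lemma~\ref{haar}, it suffices to show that $\E|\log\rho(US)|\le C$ for a fixed invertible $S$ with $\|S\|_2^2=n$. Dedieu and Shub (2003) proved that, for every invertible complex matrix $S$,
\[
\E\log\rho(US)\ge\E\log\|SUe_1\| .
\]
The right-hand side is at least $-C$ by Lemma~\ref{haar}.

For the upper tail we use the second moment of the characteristic polynomial, following an idea in Bordenave, Chafa\"i and Garc\'ia-Zelada (2022). Write $\det(I-zUS)=\sum_rb_r(-z)^r$, so that $b_r=\mathrm{tr}\wedge^r(US)$. Schur orthogonality and Maclaurin's inequality give
\[
\E|b_r|^2=\|\wedge^rS\|_2^2\Big/\binom nr\le1 .
\]
Jensen's formula on the circle $|z|^2=1/2$ gives $\rho(US)^2/2\le\sum_r2^{-r}|b_r|^2$. Hence $\E\rho(US)^2\le4$, and the lemma follows. \eop

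\begin{lemma}\label{lip}
Let $S$ be a random invertible matrix such that the distribution of $S^*S$ is invariant under unitary conjugation. For fixed unit vectors $u,v$, put $D=\log\|Su\|-\log\|Sv\|$. Then $\E D=0$ and $\E|D|+\E D^2\le C\,d(u,v)$.
\end{lemma}

\noindent{\it Proof.} We may assume $\|u-v\|\le\sqrt2\,d(u,v)$. Let $x=\|S(u-v)\|(\|Su\|^{-1}+\|Sv\|^{-1})$. Then $|D|\le\log(1+x)\le\min(x,\sqrt x)$. Lemma~\ref{haar} and H\"older's inequality with exponents $3$ and $3/2$ give $\E x\le C\|u-v\|$. The mean of $D$ vanishes by symmetry. \eop

\begin{lemma}\label{exact}
Let $X$ be spherical, and let $Y$ be a product of $r\ge1$ independent spherical matrices.

\noindent{\rm(a)} The pair $\big(\|Xe_1\|^2,\ \|Xe_1\wedge Xe_2\|^2/\|Xe_1\|^2\big)$ is distributed as $(\Gamma_n/\Gamma_1,\ \Gamma_{n-1}/\Gamma_2)$. Hence $\log\|Xe_1\|$ has mean $\lambda_n$, variance tending to $\pi^2/24$, and central moments bounded in $n$.

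\noindent{\rm(b)} For fixed nonzero $u,v$, we have $\E\,d(Yu,Yv)\le(\pi/4)^r$.

\noindent{\rm(c)} For $0<p<1$, we have $c\,\phi_n(p)^r\le\E\Delta(Y)^p\le C\phi_n(p)^r\le C(\pi/4)^{pr}$, where
\[
\phi_n(p)=\phi(p)\,\frac{\Gamma(n-1+p/2)\Gamma(n-p/2)}{\Gamma(n-1)\Gamma(n)},\qquad
\phi(p)=\Gamma(1+p/2)\Gamma(2-p/2).
\]
\end{lemma}

\noindent{\it Proof.} Apply Gram--Schmidt to the columns of $\bB$, and then to the rows of $Q^*\bA$ starting from the last. This gives $\bB=QR$ and $Q^*\bA=R'Q'$, with $Q,Q'$ unitary and $R,R'$ upper triangular. The diagonal entries are independent, with $R_{ii}^2\ed\Gamma_{n+1-i}$ and $(R'_{ii})^2\ed\Gamma_i$. Since $X=(Q')^*(R')^{-1}R$, the first assertion of (a) follows. The others follow from $\E\Gamma_i^t=\Gamma(i+t)/\Gamma(i)$.

Put $J=\|Ye_1\wedge Ye_2\|/\|Ye_1\|^2$. The argument for \eqref{cn}, applied to orthonormal pairs, shows that $J$ is a product of $r$ independent copies of $(\Gamma_1\Gamma_{n-1}/(\Gamma_2\Gamma_n))^{1/2}$. Thus $\E J^p=\phi_n(p)^r$ for $0<p\le1$. Log-convexity of the Gamma function gives $\phi_n(1)\le\phi(1)=\pi/4$. Jensen's inequality then gives $\phi_n(p)\le(\pi/4)^p$.

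For unit vectors, $d(Yu,Yv)$ is the geometric mean of $\|Yu\wedge Yv\|/\|Yu\|^2$ and $\|Yu\wedge Yv\|/\|Yv\|^2$. Each is distributed as $d(u,v)J$, so (b) follows from the Cauchy--Schwarz inequality.

Finally, $J=n\binom n2^{-1/2}\Delta(Y)\,\Theta_2^{1/2}/\Theta_1$ for two Haar ratios. Given the singular values of $Y$, the moments of $\Theta_2^{1/2}/\Theta_1$ of orders $p$ and $-p$ are bounded above, by H\"older's inequality. The moment of order $p$ is therefore also bounded below. This proves (c). \eop

The operator norm of a spherical matrix is of order $n$, while a typical vector is stretched only by order $\sqrt n$. The next lemma allows us to multiply blocks without losing this factor.

\begin{lemma}\label{block}
Let $L\ge3$ and $q=(\pi/4)^L$. Let $Y$ be a product of $L$ or $L+1$ independent spherical matrices, and put
\[
w(Y)=\frac{\|\wedge^2Y\|_1+q\|Y\|_1^2}{n}.
\]
For $0<p<1$ and $n\ge n_0(p)$, we have $\E\big(w(Y)/\|Ye_1\|^2\big)^p\le Cq^p$.
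\end{lemma}

\noindent{\it Proof.} Write $Y=VY_0$, where $V=X_1X_2$ is the product of the first two factors. We first show that
\begin{equation}\label{trace}
\E\big(\|V\|_1^2/n^3\big)^p\le C\qquad(0<p<1).
\end{equation}
For $1\le r<n$, let $X^{[r]}$ be $X=\bA^{-1}\bB$ with its $r$ largest singular values replaced by zero. Let $\bA_0$ consist of the first $n-r$ columns of $\bA$, and let $\Pi$ be the orthogonal projection onto their span. The matrix $X-\bA^{-1}\Pi\bB$ has rank at most $r$. Each diagonal entry of $(\bA_0^*\bA_0)^{-1}$ is distributed as $1/\Gamma_{r+1}$. By the Eckart--Young theorem,
\[
\E\|X^{[r]}\|_2^2\le\E\|\bA^{-1}\Pi\bB\|_2^2=n\,\E\,\mathrm{tr}(\bA_0^*\bA_0)^{-1}\le n^2/r .
\]
Since $V-X_1^{[r]}X_2^{[r]}$ has rank at most $2r$, Lemma~\ref{haar} gives $\E\sum_{i>2r}s_i(V)^2\le n^3/r^2$. Hence $\sum_{2r<i\le4r}s_i(V)$ has $L^2$ norm at most $(2n^3/r)^{1/2}$. Summing over $r=1,2,4,\dots$ bounds the $L^2$ norm of $\sum_{i>2}s_i(V)$ by $Cn^{3/2}$. The two remaining singular values are at most $\|V\|_2$, and Lemmas~\ref{haar} and \ref{exact}(a) give
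\[
\E\|V\|_2^{2p}\le Cn^p\,\E\|Ve_1\|^{2p}\le Cn^{3p}.
\]
This proves \eqref{trace}.

Next apply $\|SS'\|_1\le\|S\|_2\|S'\|_2$ with $S=|V|^{1/2}$ and $S'=|V|^{1/2}Y_0$, and also with their exterior squares. As $\|\wedge^2V\|_1\le\|V\|_1^2/2$, there are Haar ratios $\Theta_1,\Theta_2$ with
\[
\|Y\|_1^2\le\Theta_1\|V\|_1^2\|Y_0\|_2^2/n,\qquad
\|\wedge^2Y\|_1\le\Theta_2^{1/2}\|V\|_1^2\|\wedge^2Y_0\|_2/n .
\]
Consequently,
\[
\frac{w(Y)}{\|Ye_1\|^2}\le
\frac{(\Theta_1+\Theta_2^{1/2})\,n^2}{\|V[Y_0e_1]\|^2}\cdot
\frac{\|V\|_1^2}{n^3}\cdot
\frac{\|Y_0\|_2^2\,(\Delta(Y_0)+q)}{n\|Y_0e_1\|^2}.
\]
Each fixed positive moment of the first factor is bounded for large $n$, by Lemmas~\ref{haar} and \ref{exact}(a). The other two factors are independent. For $p<p'<1$, their moments of order $p'$ are at most $C$ and $Cq^{p'}$, by \eqref{trace} and Lemmas~\ref{haar} and \ref{exact}(c). H\"older's inequality finishes the proof. \eop

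The last lemma is deterministic. Let $\Lambda\ge1$, and let $T_j$, $j\in\mathbb Z$, be invertible matrices with
\begin{equation}\label{normal}
\|T_j\|\le\Lambda,\qquad\|\wedge^2T_j\|\le1 .
\end{equation}
Write $T(s,t)=T_t\cdots T_{s+1}$ and $T(s,s)=I$. An {\it orbit} is a sequence of nonzero vectors with $u_j=T_ju_{j-1}$, and we put $x_j=\|u_j\|$. An integer $s$ is a {\it ladder time} of the orbit if $x_r\ge x_s$ for all $r\ge s$. For integers $s<t$, the interval $[s,t]$ is an {\it arch} of length $t-s$ if
\[
x_r\ge\max(x_s,x_t)\qquad\mbox{for all }s<r<t .
\]

\begin{lemma}\label{arch}
Assume \eqref{normal} and fix an orbit.

\noindent{\rm(a)} If $s$ is a ladder time and $t>s$, then $\|T(s,t)\|\le(t-s+1)\Lambda x_t/x_s$.

\noindent{\rm(b)} If $[s,t]$ is an arch, then $\|T(s+1,t)\|\le(t-s)\Lambda^2$.

\noindent{\rm(c)} Let $a\ge1$ be an integer. An arch of length at least $a$ contains a family of at most $1+\log_2a$ arches with disjoint interiors and total length exactly $a$. The family lies in an interval of length less than $2a$.
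\end{lemma}

\noindent{\it Proof.} Fix $s<t$ and a unit vector $v$. For $r\ge s$, write $T(s,r)v=\alpha_ru_r+z_r$ with $z_r\perp u_r$. By \eqref{normal},
\[
\|z_r\|x_r=\|T(s,r)v\wedge T(s,r)u_s\|\le x_s .
\]
Also $|\alpha_s|\le1/x_s$ and $|\alpha_{r+1}-\alpha_r|x_{r+1}\le\|T_{r+1}z_r\|\le\Lambda x_s/x_r$. With $y=\min_{s\le r<t}x_r$, we obtain $|\alpha_{t-1}|\le(t-s)\Lambda x_s/y^2$. Since $T(s,t)v=\alpha_{t-1}u_t+T_tz_{t-1}$,
\begin{equation}\label{reduce}
\|T(s,t)\|\le(t-s)\Lambda\frac{x_sx_t}{y^2}+\Lambda\frac{x_s}y .
\end{equation}
Part (a) is the case $y=x_s\le x_t$. Part (b) is trivial if $t=s+1$. Otherwise apply \eqref{reduce} to $[s+1,t]$, where $x_t\le y$ and $x_{s+1}\le\Lambda x_s\le\Lambda y$.

For (c), note that an arch of length at least two splits into two arches at a point where $x_r$ is smallest over its interior. We use induction on $a$. Inside the given arch, take a shortest arch of length at least $a$. If its length is $a$, we are done. Otherwise it splits into arches of lengths $a_1\ge a_2$ with $a_1<a<a_1+a_2<2a$. Keep the longer one, and apply the induction hypothesis to the other with target $a-a_1<a/2$. \eop

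\noindent{\it Proof of Theorem~\ref{thm1}.} The squared singular values of a spherical matrix $X$ have density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i(1+x_i)^{-2n}$ on $(0,\infty)^n$; see James (1964). The substitution $1+x_i=(1+y)(1+x_i')$ gives $\PP(s_n(X)^2>y)=(1+y)^{-n^2}$. As $X^{-1}\ed X$, the variable $u(X)=1-(1+\|X\|^{-2})^{-n^2}$ is uniform on $(0,1)$. The sets
\[
E_i=\{X:2^{-i}<u(X)\le2^{1-i}\},\qquad i\ge2,
\]
are disjoint and have probability $2^{-i}$. On $E_i$ we have $\|X\|\ge cn2^{i/2}$.

With respect to the law of $m$ independent spherical matrices, consider the density
\[
1+\frac1{m+1}\sum_{i\ge2}2^i\prod_{j=1}^m\big(\mathbf 1_{E_i}(X_j)-2^{-i}\big).
\]
Every term of the series is at least $-1$, and all but at most $m$ of them have modulus $2^{-i(m-1)}$. The expression is therefore nonnegative. The series converges in $L^1$, and each term integrates to zero in any one variable. So we have defined an $(m-1)$-wise independent spherical family.

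On $E_i^m$ the density is at least $c2^i$, so this event has probability at least $c2^{-i(m-1)}$. Given all the singular values, the factors are independent and isotropic. By \eqref{cn} and Lemmas~\ref{haar} and \ref{radius}, we have $M_n\ge c\prod_j(\|X_j\|_2/\sqrt n)$ with conditional probability at least $1/2$. Thus
\[
\PP\big(M_n\ge c\,2^{im/2}n^{m/2}\big)\ge c\,2^{-i(m-1)} .
\]
Taking the least $i\ge2$ with $c2^{im/2}>t$ proves the tail bound.

For $1<a<2$, the limit in \eqref{fixed} satisfies $\E M^a\le\sum_i(\Gamma(i-a/2)/\Gamma(i))^m<\infty$. Choosing $a>2-2/m$ shows that $M_n/n^{m/2}$ cannot converge to it. \eop

\noindent{\it Proof of Theorem~\ref{thm2}.} Write $m=m_n$ and $\ell=\lfloor\theta k_n^*/2\rfloor+1$, so that $2\ell>k_n$. It is enough to give the construction for large $n$.

\smallskip
\noindent{\it Step 1: the perturbation.} In this step and the next, $X_1,X_2,\dots$ are independent spherical matrices. Let $g,g'$ be independent uniform unit vectors, independent of the matrices. Put $h=\frac12\tanh$ and
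\[
\xi_r=\log\big\|X_1[X_2\cdots X_rg]\big\|-\lambda_n ,
\]
and define $\xi_r'$ in the same way from $g'$. The distribution of $\xi_r$ does not depend on $r$. Let
\[
G_r=\E(h(\xi_r)\mid X_1,\dots,X_r),\qquad H_r=\E(\xi_r\mid X_1,\dots,X_r),
\]
with $G_0=\E h(\xi_1)$ and $H_0=0$. Write $\E_j$ for integration over $X_j$ alone. For any fixed $v\ne0$, the vector $[X_jv]$ is uniform, and the law of $\|X_1[v]\|$ does not depend on $v$. Hence
\begin{equation}\label{mart}
\E_jG_r=G_{j-1},\qquad\E_jH_r=H_{j-1}\qquad(1\le j\le r).
\end{equation}
Define $F(X_1,\dots,X_{3\ell})=G_{3\ell}-G_\ell$. Then
\begin{equation}\label{degenerate}
|F|\le1,\qquad\E_jF=0\quad\mbox{for }1\le j\le\ell .
\end{equation}
Moreover, $F$ is unchanged when $X_1$ is multiplied on the left, or $X_{3\ell}$ on the right, by a unitary matrix. Put
\[
\tau_r=\E(h(\xi_r)\xi_r)-\E(G_rH_r)=\tfrac12\E\big\{(h(\xi_r)-h(\xi_r'))(\xi_r-\xi_r')\big\}.
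\]
Using the invariance to replace $e_1$ by $g$, then $\E_1F=0$, and then \eqref{mart}, we get
\begin{equation}\label{shift}
\delta_n:=\E\big(F\log\|X_1\cdots X_{3\ell}e_1\|\big)=\E(FH_{3\ell})=\tau_\ell-\tau_{3\ell}.
\end{equation}

\noindent{\it Step 2: the size of $\delta_n$.} Lemmas~\ref{lip} and \ref{exact}(b) give $\tau_{3\ell}\le C(\pi/4)^{3\ell}$. We now bound $\tau_\ell$ from below.

For $0\le t\le\pi/2$ and unit vectors with $d(u,v)=\sin t$, let $D(t)$ be the $L^2$ distance between $h(\log\|X_1u\|-\lambda_n)$ and $h(\log\|X_1v\|-\lambda_n)$. By isotropy it does not depend on the choice of $u,v$. By Lemma~\ref{exact}(a), the event $\{\|X_1e_1\|^2\le n,\ \|X_1e_2\|^2\ge2n\}$ has probability at least $c$. Since $\lambda_n-\frac12\log n$ is bounded, $D(\pi/2)\ge c$.

For $t\ge\pi/4$, the vector $(\cos t,\cos t,\sqrt{1-2\cos^2t},0,\dots,0)$ makes angle $t$ with both $e_1$ and $e_2$. Thus $D(\pi/2)\le2D(t)$. For $0<t<\pi/4$, take $j=\lfloor\pi/(2t)\rfloor$. Then $jt\in[\pi/4,\pi/2]$, and $D(jt)\le jD(t)$ by the triangle inequality. Altogether, $D(t)\ge ct$.

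Let $Y=X_2\cdots X_\ell$. By Lemma~\ref{haar}, and since $d(g,g')^2$ is Beta$(n-1,1)$, we have $d(Yg,Yg')\ge c\Delta(Y)$ with probability at least $1/2$ given $Y$. As $h$ is increasing and $\frac12$-Lipschitz,
\[
\tau_\ell\ge\E(h(\xi_\ell)-h(\xi_\ell'))^2\ge c\,\E\,d(Yg,Yg')^2\ge c\,\E\Delta(Y)^2 .
\]
The function $f(a)=\log\E\Delta(Y)^a$ is convex. So for $0<p<p'<1$,
\[
f(2)\ge f(p')+(2-p')\frac{f(p')-f(p)}{p'-p}.
\]
By Lemma~\ref{exact}(c), $f(p)/\ell\to\log\phi(p)$ for each fixed $p\in(0,1)$. We have $\phi(1)=\pi/4$, and $\phi'(1)=0$ because $\phi(p)=\phi(2-p)$. Letting $n\to\infty$ and then $p,p'\to1$ gives $\liminf f(2)/\ell\ge\log(\pi/4)$. In view of \eqref{shift},
\begin{equation}\label{size}
\delta_n\ge(\pi/4)^{\ell(1+o(1))}=m^{-\theta/2+o(1)} .
\end{equation}

\noindent{\it Step 3: the joint distribution.} Divide the first $3\ell N$ indices into $N=\lfloor m/(3\ell)\rfloor$ consecutive groups of size $3\ell$. Let $F_i$ be $F$ evaluated on the $i$th group. Let $\eta$ be a random variable with $|\eta|\le1$ and $\E\eta=0$. Given $\eta$, let $(X_1,\dots,X_m)$ have density
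\[
\prod_{i=1}^N(1+\eta F_i)
\]
with respect to the independent law.

Consider the marginal density on a set of fewer than $2\ell$ indices. By \eqref{degenerate}, the $i$th factor integrates to one unless the set contains the first $\ell$ indices of the $i$th group. This can happen for at most one $i$. The conditional marginal density thus has the form $1+\eta\widetilde F$, where $\widetilde F$ does not depend on $\eta$. Its average over $\eta$ is one. Hence the matrices are spherical and $k_n$-wise independent.

Given $\eta$, the products over the groups and the leftover matrices are independent and isotropic. The logarithm of the factor in \eqref{cn} belonging to a group has mean $3\ell\lambda_n+\eta\delta_n$. Its variance is at most $C\ell$, since $1+\eta F_i\le2$. Chebyshev's inequality and Lemma~\ref{radius} give
\begin{equation}\label{expansion}
\log M_n=\mu_n+\eta N\delta_n+O_{\PP}(\sqrt m).
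\end{equation}

By \eqref{size}, $\varepsilon_n:=(m^\beta/(N\delta_n))^{1/3}\to0$. Put $W_n=W\mathbf 1(|W|\le1/\varepsilon_n)$. Using a coin independent of $W$, let
\[
\eta=\begin{cases}
\varepsilon_n^3W_n&\mbox{with probability }1-\varepsilon_n,\\
-(1-\varepsilon_n)\varepsilon_n^2\,\E W_n&\mbox{with probability }\varepsilon_n .
\end{cases}
\]
Then $|\eta|\le1$, $\E\eta=0$ and $\eta N\delta_n/m^\beta\td W$. Since $\beta>1/2$, the theorem follows from \eqref{expansion}. \eop

\noindent{\it Proof of Theorem~\ref{thm3}.} Write $m=m_n$, take $n$ large, and fix $p\in(1/2,1)$ with $p\theta>1$. Put
\[
k=\lceil\theta k_n^*\rceil,\qquad L=\lfloor k^{2/3}\rfloor,\qquad
\kappa=\Big\lfloor\frac k{L+1}\Big\rfloor,\qquad q=(\pi/4)^L,\qquad\Lambda=q^{-1/2}.
\]
Then $\kappa\to\infty$, and for every constant $C$,
\begin{equation}\label{scales}
q^\kappa=m^{-\theta+o(1)},\qquad C^\kappa(\kappa\Lambda)^{C\log\kappa}=m^{o(1)},\qquad C^\kappa q^p\to0 .
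\end{equation}
Write $X_1\cdots X_m=Y_N\cdots Y_1$, where $N=\lfloor m/L\rfloor$ and each block $Y_j$ is a product of $L$ or $L+1$ consecutive factors. The factors belonging to any $\kappa$ distinct blocks are independent. Extend the blocks periodically by $Y_{j+N}=Y_j$.

\smallskip
\noindent{\it Step 1: normalization.} Define
\[
R_j=|Y_j|^{1/2},\qquad Q_j=Y_jR_j^{-1},\qquad K_j=R_jQ_{j-1},
\]
\[
\omega_j=\max\big(\|\wedge^2K_j\|,\ q\|K_j\|^2\big),\qquad T_j=\omega_j^{-1/2}K_j .
\]
The $T_j$ satisfy \eqref{normal}, and $K_N\cdots K_1$ is similar to $Y_N\cdots Y_1$. Also
\begin{equation}\label{tele}
K_t\cdots K_{s+1}R_s=R_tY_{t-1}\cdots Y_s .
\end{equation}
Put $v_s=[R_se_1]$ and $Z(s,t)=\|T(s,t)v_s\|^{-2}$, which is a function of $Y_s,\dots,Y_t$. We claim that
\begin{equation}\label{Z}
\E Z(s,t)^p\le C^{t-s+1}q^{p(t-s)}\qquad(0\le t-s<\kappa).
\end{equation}

Let $w_j=w(Y_j)$, as in Lemma~\ref{block}. For $r=1,2$ we have $\|\wedge^rR_j\|_2^2=\|\wedge^rQ_j\|_2^2=\|\wedge^rY_j\|_1$. The matrix $Q_{j-1}$ is independent of $R_j$, and its law is invariant under unitary multiplication on the left. Hence
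\[
\gamma_j:=\frac{\omega_j}{\sqrt{w_jw_{j-1}}}\le\Theta_1+2\Theta_2^{1/2}
\]
for two Haar ratios. Among $\gamma_{s+1},\dots,\gamma_t$, those with even indices are independent, and so are those with odd indices. By the Cauchy--Schwarz inequality, $\E\prod_{j=s+1}^t\gamma_j^a\le C^{t-s}$ for each fixed $a>0$.

Now $\|R_ty\|^2\ge\|Y_ty\|^2/\|Y_t\|_1$ for every vector $y$, and $\|R_se_1\|^2=\Theta\|Y_s\|_1/n$ for a Haar ratio $\Theta$. Also $\|Y_s\|_1\|Y_t\|_1/n\le q^{-1}\sqrt{w_sw_t}$. So \eqref{tele} gives
\[
Z(s,t)\le q^{-1}\,\Theta\prod_{j=s+1}^t\gamma_j\cdot\frac{w_s\cdots w_t}{\|Y_t\cdots Y_se_1\|^2}.
\]
By \eqref{cn}, the last quotient is a product of $t-s+1$ independent variables of the kind in Lemma~\ref{block}. Apply that lemma with an exponent in $(p,1)$. H\"older's inequality then yields \eqref{Z}.

\smallskip
\noindent{\it Step 2: there are no long arches.} For $1\le t-s\le\kappa$, let
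\[
\mathcal A(s,t)=\{Z(s+1,t)\ge q^2/(t-s)^2\}.
\]
This event depends only on $Y_{s+1},\dots,Y_t$. By Lemma~\ref{arch}(b), it occurs whenever $[s,t]$ is an arch of some orbit, even an orbit that depends on all the factors. By \eqref{Z} and Markov's inequality,
\begin{equation}\label{A}
\PP(\mathcal A(s,t))\le C^{t-s}q^{p(t-s-3)} .
\end{equation}

Suppose that some orbit has an arch of length at least $\kappa$. Apply Lemma~\ref{arch}(c) with $a=\kappa$. Up to translation by $N$, there are at most $N\kappa^{C\log\kappa}$ possible families of intervals. For each family, the corresponding events $\mathcal A$ involve disjoint sets of blocks, with $\kappa$ blocks in total. They are therefore independent. By \eqref{A} and \eqref{scales}, the probability of such an arch is at most
\[
N\kappa^{C\log\kappa}\,C^\kappa q^{p\kappa-3(1+\log_2\kappa)}\le m^{1-p\theta+o(1)}\to0 .
\]
Let $\mathcal G$ be the event that no orbit has an arch of length at least $\kappa$ and that $Z(0,\kappa-1)\le q^{\kappa-2}$. By \eqref{Z}, the second condition fails with probability at most $C^\kappa q^p$. Hence $\PP(\mathcal G)\to1$.

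\smallskip
\noindent{\it Step 3: the orbit of a leading eigenvector.} Work on $\mathcal G$, and put $\hat\rho=\rho(T(0,N))$. We first show that $\hat\rho\ge1$. The orbit with $u_0=v_0$ has $x_0=1$ and $x_{\kappa-1}\ge\Lambda^{\kappa-2}$. By \eqref{normal}, $x_r\ge1$ for $0\le r<\kappa$. If $\hat\rho<1$, then $x_r\to0$, so there is a first $t\ge\kappa$ with $x_t\le1$. Then $[0,t]$ is an arch of length at least $\kappa$, a contradiction.

From now on, let $u_j$ be the orbit of an eigenvector $u_0$ of $T(0,N)$ whose eigenvalue has modulus $\hat\rho$. Then $x_{j+N}=\hat\rho x_j$. With $I_j=\log(x_j/x_{j-1})$,
\begin{equation}\label{sum}
\log M_n=\sum_{j=1}^N\big(I_j+\tfrac12\log\omega_j\big).
\end{equation}
Since $\hat\rho\ge1$, the minimum of $x_j$ over $j\ge r$ is attained for every $r$, and it is attained at a ladder time. The set of ladder times is thus nonempty and $N$-periodic. If $s<t$ are consecutive ladder times and $s<r<t$, the same fact gives $x_r\ge x_t\ge x_s$. So $[s,t]$ is an arch, and $t-s<\kappa$. Taking for $s$ the last ladder time before $j$, we find $x_j\ge x_s\ge\Lambda^{-\kappa}x_{j-1}$. Hence
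\begin{equation}\label{range}
-\kappa\log\Lambda\le I_j\le\log\Lambda .
\end{equation}

\noindent{\it Step 4: local approximation.} Let $b=\lfloor\kappa/2\rfloor-1$ and $\mathcal S_j=\{s:j-\kappa<s<j-b\}$. For $s\in\mathcal S_j$, put
\[
I_{s,j}=\log\frac{\|T(s,j)v_s\|}{\|T(s,j-1)v_s\|}.
\]
We have $-\kappa\log\Lambda-\frac12\log^+Z(s,j)\le I_{s,j}\le\log\Lambda$. Together with \eqref{range}, this gives, on $\mathcal G$,
\begin{equation}\label{crude}
|I_j-I_{s,j}|\le2\kappa\log\Lambda+Z(s,j)^p .
\end{equation}

Suppose now that $s\in\mathcal S_j$ is a ladder time, and let $v=T(s,j-1)v_s$. By \eqref{normal} and Lemma~\ref{arch}(a),
\[
d(u_{j-1},v)\le\frac{x_s}{x_{j-1}\|v\|}\le\frac{\kappa\Lambda}{\|v\|^2}.
\]
Using $\|v\|\ge\|T_jv\|/\Lambda$, we obtain
\[
\big|e^{I_j-I_{s,j}}-1\big|\le\frac{\sqrt2\,\Lambda\,d(u_{j-1},v)}{\|T_j[v]\|}\le\sqrt2\,\kappa\Lambda^3Z(s,j).
\]
Use this bound when its right-hand side is at most $1/2$, and use \eqref{crude} otherwise. In both cases,
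\begin{equation}\label{fine}
|I_j-I_{s,j}|\le m^{o(1)}Z(s,j)^p .
\end{equation}
Here and below, the factors $m^{o(1)}$ are deterministic and uniform in $s,j$.

If $\mathcal S_j$ contains no ladder time, then it lies between two consecutive ones. In that case $\mathcal A(s,t)$ occurs for some $j-2\kappa<s\le j-\kappa$ and $\kappa/2\le t-s<\kappa$. Let $\mathcal B_j$ be the union of these events. By \eqref{A}, \eqref{Z} and \eqref{scales},
\begin{equation}\label{small}
\PP(\mathcal B_j)+\sum_{s\in\mathcal S_j}\E Z(s,j)^p\le m^{-p\theta/2+o(1)} .
\end{equation}

It remains to remove the dependence on $s$. Put $y_{s,j}=[Y_{j-1}\cdots Y_se_1]$ and $y_j=y_{j-b,j}$. By \eqref{tele},
\[
I_{s,j}+\tfrac12\log\omega_j=\log\|Y_{j-1}y_{s,j-1}\|+\log\|R_jy_{s,j}\|-\log\|R_{j-1}y_{s,j-1}\| .
\]
Define $\widetilde I_j$ by the same formula with $y_{j-1},y_j$ in place of $y_{s,j-1},y_{s,j}$. For $s\in\mathcal S_j$, the blocks $Y_s,\dots,Y_j$ are independent. For $i\in\{j-1,j\}$, the directions $y_{s,i}$ and $y_i$ are the images of $y_{s,i-b}$ and $e_1$ under the same matrix $Y_{i-1}\cdots Y_{i-b}$. Lemma~\ref{exact}(b) gives $\E\,d(y_{s,i},y_i)\le q^b$. Lemma~\ref{lip} then gives
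\begin{equation}\label{forget}
\E|I_{s,j}-\widetilde I_j|\le Cq^b=m^{-\theta/2+o(1)} .
\end{equation}

By \eqref{crude} and \eqref{fine}, on $\mathcal G$ we have
\[
|I_j-\widetilde I_j|\le m^{o(1)}\Big\{\mathbf 1_{\mathcal B_j}+\sum_{s\in\mathcal S_j}\big(Z(s,j)^p+|I_{s,j}-\widetilde I_j|\big)\Big\}.
\]
When $\widetilde I_j$ is summed over a period, the terms $\log\|R_jy_j\|$ cancel. So \eqref{sum}, \eqref{small} and \eqref{forget} yield
\begin{equation}\label{local}
\E\Big(\mathbf 1_{\mathcal G}\,\Big|\log M_n-\sum_{j=1}^N\log\|Y_jy_j\|\Big|\Big)\le m^{1-p\theta/2+o(1)}=o(\sqrt m).
\end{equation}

\noindent{\it Step 5: the normal limit.} Let $D_j=\log\|Y_jy_j\|-\log\|Y_je_1\|$, a function of $Y_{j-b},\dots,Y_j$. By Lemma~\ref{lip}, $\E D_j^2\le C$. For distinct $i,j\in\{1,\dots,N\}$, the product $D_iD_j$ involves at most $2b+2\le\kappa$ blocks, and these are independent. Since $N>2b$, either $D_i$ does not involve $Y_j$ or $D_j$ does not involve $Y_i$. Integrating first over that block gives $\E D_iD_j=0$, again by Lemma~\ref{lip}. Thus $\E(\sum_jD_j)^2\le CN=o(m)$, and \eqref{local} becomes
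\[
\log M_n=\sum_{j=1}^N\log\|Y_je_1\|+o_{\PP}(\sqrt m).
\]
The moments of this sum up to order $\kappa$ are the same as for fully independent factors. For such factors, \eqref{cn} shows that it is a sum of $m$ independent copies of $\log\|X_1e_1\|$. By Lemma~\ref{exact}(a), these have mean $\lambda_n$, variance tending to $\pi^2/24$ and bounded central moments. Since $\kappa\to\infty$, every moment of $(\sum_j\log\|Y_je_1\|-\mu_n)/\sigma_n$ converges to the corresponding standard normal moment. This proves \eqref{clt}. \eop

\section*{References}

{\small
\newcommand{\rf}{\par\noindent\hangindent 25pt }

\rf Aoun, R. (2021). The central limit theorem for eigenvalues. {\it Proc. Amer. Math. Soc.} {\bf 149}, 859--873.

\rf Bordenave, C., Chafa\"i, D. and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. {\it Probab. Theory Related Fields} {\bf 182}, 1163--1181.

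\rf Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. {\it Stochastic Process. Appl.} {\bf 119}, 3300--3318.

\rf Chafa\"i, D., Garc\'ia-Zelada, D. and Xu, Y. Y. (2025). On the spectral radius of the ratio of Girko matrices. arXiv:2510.18669.

\rf Chang, S., Li, D. and Qi, Y. (2018). Limiting distributions of spectral radii for product of matrices from the spherical ensemble. arXiv:1801.06877.

\rf Cohen, J. E. and Newman, C. M. (1984). The stability of large random matrices and their products. {\it Ann. Probab.} {\bf 12}, 283--310.

\rf Dedieu, J.-P. and Shub, M. (2003). On random and mean exponents for unitarily invariant probability measures on $GL_n(\mathbb C)$. {\it Ast\'erisque} {\bf 287}, 1--18.

\rf Duarte, P. and Klein, S. (2015). The Avalanche Principle and other estimates on Grassmann manifolds. arXiv:1507.02967.

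\rf Goldstein, M. and Schlag, W. (2001). H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions. {\it Ann. of Math.} {\bf 154}, 155--203.

\rf James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. {\it Ann. Math. Statist.} {\bf 35}, 475--501.

\rf Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. {\it Stochastics} {\bf 23}, 439--448.

\rf Jiang, T. and Qi, Y. (2017). Spectral radii of large non-Hermitian random matrices. {\it J. Theoret. Probab.} {\bf 30}, 326--364.

\rf Krishnapur, M. (2009). From random matrices to random analytic functions. {\it Ann. Probab.} {\bf 37}, 314--346.

\rf Ma, X. and Qi, Y. (2024). Limiting spectral radii for products of Ginibre matrices and their inverses. {\it J. Theoret. Probab.} {\bf 37}.

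\rf Ma, Y. and Meng, X. (2026). From Gaussian to Gumbel: extreme eigenvalues of complex Ginibre products with exact rates. arXiv:2604.13134.

\rf Pliss, V. A. (1972). On a conjecture of Smale. {\it Differ. Uravn.} {\bf 8}, 268--282.

\rf Pruss, A. R. (1998). A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT. {\it Probab. Theory Related Fields} {\bf 111}, 323--332.

\rf Rider, B. (2003). A limit theorem at the edge of a non-Hermitian random matrix ensemble. {\it J. Phys. A} {\bf 36}, 3401--3409.

\rf Tracy, C. A. and Widom, H. (1994). Level-spacing distributions and the Airy kernel. {\it Comm. Math. Phys.} {\bf 159}, 151--174.

\rf Vianna, G. (2026). Hard-edge determinant fields and second-moment universality for random matrix ratios. arXiv:2608.27641.
\par}

\end{document}
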